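\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\OPT}{\mathrm{OPT}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\nnz}{nnz}

\title{Unbiased Sampling for Matrix Multiplication\\ within a Logarithmic Factor of the Local Optimum,\\ from the Frobenius to the Spectral Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the optimal way to approximate a matrix product $MN$ by a few of its $n$ outer products. The benchmark is the least expected error of any unbiased $c$-term estimator, with arbitrary dependence and arbitrary real weights, maximized over rescalings of the columns of $M$ by factors in $[1-\varepsilon,1+\varepsilon]$. For every $M,N$ and every given Schatten norm of order $2\le q\le\infty$, we construct an unbiased estimator with nonnegative weights and $O(\varepsilon^{-2}c\log(en/c))$ terms whose error never exceeds this benchmark. The constant is absolute, and the algorithm takes expected polynomial time in exact arithmetic. A two step version runs in input-sparsity time, plus a cost independent of $n$ for a given sample size, at the price of an additive error. For nonnegative weights of mean one, we show that the logarithm is necessary and that the result fails for every $1\le q<2$.
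\end{abstract}

\section{Introduction}\label{sec:intro}

The product of $M\in\R^{m\times n}$ and $N\in\R^{n\times p}$ is the sum of the outer products $X_i=M^{(i)}N_{(i)}$, where $M^{(i)}$ is the $i$-th column of $M$ and $N_{(i)}$ is the $i$-th row of $N$. When $n$ is large, one keeps a few of these terms and reweights them. The result is
\[
CD=X(w):=\sum_{i=1}^n w_iX_i=M\diag(w)N
\]
for a sparse random vector $w$. The basic question is how small the error can be for the matrices at hand, and which sampling design attains it.

Drineas, Kannan and Mahoney \cite{DKM} showed that, for independent and identically distributed draws, the mean squared Frobenius error is minimized by
\begin{equation}\label{eq:dkm}
p_i=\frac{\|M^{(i)}\|_2\|N_{(i)}\|_2}{W},\qquad W=\sum_{i=1}^n\|M^{(i)}\|_2\|N_{(i)}\|_2\le\|M\|_F\|N\|_F .
\end{equation}
Versions that draw whole blocks followed \cite{Wu,CT,CPH}. Niu and Li \cite{NL}, whose paper is our starting point, draw $c_j$ terms inside the $j$-th of $K$ given blocks $M^jN_j$. They optimize the probabilities and the sizes $c_j$ subject to $\sum_jc_j=c$, and find the minimum mean squared error
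\begin{equation}\label{eq:nl}
\frac1c\Big[\sum_{j=1}^K\big(W_j^2-\|M^jN_j\|_F^2\big)^{1/2}\Big]^2,
\end{equation}
where $W_j$ is the contribution of block $j$ to $W$. These are optima within prescribed families of designs, and they concern the Frobenius norm. For the spectral norm there are upper bounds in terms of stable ranks \cite{MZ,CNW} and leverage scores \cite{CPH26}.

Dependent designs can do much better. Examples are balanced sampling \cite{DT}, sub-isotropic rounding \cite{Ban}, positively weighted kernel quadrature \cite{HOL} and low-rank thinning \cite{LRT}. Recently, Wang and Li \cite{WL} found the sharp worst-case covariance coefficient for unbiased sparsification that preserves prescribed linear constraints. To our knowledge, this literature does not determine how far a given design is from the best one on a given general input, particularly in the spectral norm.

In this paper we compare with all unbiased designs. Let $\|\cdot\|_q$ be the Schatten $q$-norm, so that $\|\cdot\|_2=\|\cdot\|_F$ and $\|\cdot\|_\infty$ is the spectral norm. For $1\le c\le n$ and $0<\varepsilon\le\frac12$, define
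\begin{align*}
e_c(t)&=\inf\big\{\E\|X(w)-X(t)\|_q:\ w\in\R^n\text{ random},\ \nnz(w)\le c,\ \E X(w)=X(t)\big\},\\
\OPT_{c,\varepsilon}&=\sup\big\{e_c(t):\ t\in[1-\varepsilon,1+\varepsilon]^n\big\},
\end{align*}
where $\nnz$ counts nonzero entries. The competing design knows $M$, $N$ and $t$, may use negative weights, and has unlimited computing time. The neighborhood only removes the benefit of cancellations that a small rescaling destroys. Without it the problem is intractable under a standard assumption (Remark \ref{rem:hard}).

Our main result, Theorem \ref{thm:main}, holds for all $M,N$ and each $2\le q\le\infty$. In expected polynomial time, in exact arithmetic, one can draw $w\ge0$ with $\E w=\one$ such that every outcome satisfies
\[
\nnz(w)=O\big(\varepsilon^{-2}c\log(en/c)\big),\qquad \|X(w)-MN\|_q\le\OPT_{c,\varepsilon}.
\]
The proof identifies one geometric quantity that governs both the algorithm and the lower bound. It is the sum of the distances from the $X_i$ to their best low-dimensional subspace, in the least favorable of a family of Euclidean metrics. The family is large enough to control $\|\cdot\|_q$ in the algorithm. It is small enough for the lower bound because two outputs of a $c$-term design differ by a matrix of rank at most $2c$.

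Several ingredients come from earlier work. We use a ridge version of Lewis weights \cite{Lew}, with the contraction argument of Cohen and Peng \cite{CP}. The rounding follows the partial coloring scheme of Reis and Rothvoss \cite{RR20,RR}, which has been combined with linear constraints in \cite{LWZ,Ana}; see \cite{Erc} for unbiased spectral sparsification. Its dimension-free constant rests on an inequality from the preprint of Akbas and Sra on the matrix Spencer conjecture \cite{AS}. The benchmark is modeled on local minimax risk and on hereditary discrepancy \cite{NTZ}. Nikolov and Tang \cite{NT} use unbiasedness in a similar spirit to get instance-wise bounds in differential privacy.

Section \ref{sec:main} gives the algorithm, its error bound and the lower bound. Section \ref{sec:two} reduces the cost by a two step algorithm. Section \ref{sec:ex} shows that the logarithm and the range of $q$ are sharp for nonnegative weights of mean one. Section \ref{sec:end} concludes, and the rounding lemma is proved in Appendix \ref{app}.

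\section{Sampling Algorithm and Local Optimality Criterion}\label{sec:main}

Zero terms can be deleted, so we assume that every $X_i\ne0$. Running times refer to exact real arithmetic. We treat spectral decompositions, convex programs and the limit of a geometrically convergent iteration as polynomial-time primitives, and we do not analyze roundoff. The symbols $\Lambda,\Lambda_0,\Lambda_1$ denote absolute constants.

Fix $2\le q\le\infty$ and an integer $k\ge1$. Let $1/q'+2/q=1$ and put
\[
a=k^{2/q-1},\qquad \mathcal R=\{R\in\R^{(m+p)\times(m+p)}:R\succeq0,\ \|R\|_{q'}\le1\},\qquad \widehat Y=\begin{bmatrix}0&Y\\Y^T&0\end{bmatrix}.
\]
We give $\R^{m\times p}$ the Frobenius inner product. Each $R\in\mathcal R$ defines a Euclidean norm $|\cdot|_R$ and a positive definite operator $H_R$ on this space by
\[
|Y|_R^2=\langle Y,H_RY\rangle=\tr\big((R+aI)\widehat Y^2\big).
\]
Since $1/k\le a\le1$ and $R\preceq I$,
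\begin{equation}\label{eq:equiv}
2aI\preceq H_R\preceq4I,\qquad H_{R'}\preceq2kH_R\quad(R,R'\in\mathcal R).
\end{equation}
H\"older's inequality gives $\tr(R\widehat Y^2)\le2\|Y\|_q^2$, and it gives $a\|Y\|_F^2\le\|Y\|_q^2$ when $Y$ has rank at most $k$. Hence
\begin{equation}\label{eq:rank}
|Y|_R\le2\|Y\|_q\qquad\text{if }\operatorname{rank}Y\le k.
\end{equation}
Our criterion is
\begin{equation}\label{eq:delta}
\Delta_k=\frac1{\sqrt k}\sup_{R\in\mathcal R}d_k(R),\qquad d_k(R)=\min_{\dim V\le k}\sum_{i=1}^n\dist_R(X_i,V),
\end{equation}
where $V$ ranges over linear subspaces of $\R^{m\times p}$ and $\dist_R$ is the distance in $|\cdot|_R$. For $q=2$ the supremum is attained at $R=I$, so that
\begin{equation}\label{eq:frob}
\Delta_k=\frac2{\sqrt k}\min_{\dim V\le k}\sum_{i=1}^n\dist_F(X_i,V).
\end{equation}

\subsection{The Algorithm and Its Error Bound}

Three lemmas are needed. They provide the sampling weights, the metric and the rounding, in this order. We write $Y\otimes Y$ for the operator $Y'\mapsto\langle Y,Y'\rangle Y$. For $\omega\in(0,\infty)^n$, let $\Sigma_\omega=\sum_i\omega_i^{-1}X_i\otimes X_i$.

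\begin{lemma}\label{lem:lewis}
For every operator $H\succ0$ on $\R^{m\times p}$ there is a unique $\omega\in(0,\infty)^n$ with
\begin{equation}\label{eq:lewis}
\omega_i^2=\langle X_i,(H^{-1}+\Sigma_\omega)^{-1}X_i\rangle,\qquad i=1,\dots,n.
\end{equation}
Put $\mu=\mu(H)=\sum_i\omega_i$ and $\Gamma=\Gamma(H)=\Sigma_\omega(I+H\Sigma_\omega)^{-1}$. Then $\tr(H\Gamma)=\mu$, and the following hold.
\begin{enumerate}
\item[(a)] If $\gamma^{-1}H\preceq H'\preceq\gamma H$, then the weights of $H'$ satisfy $\gamma^{-1/2}\le\omega_i'/\omega_i\le\gamma^{1/2}$, and $\gamma^{-1}\Gamma\preceq\Gamma(H')\preceq\gamma\Gamma$.
\item[(b)] Let $B=(H^{-1}+\Sigma_\omega)^{-1/2}$ and $Z_i=BX_i$. Then $B^2\preceq H$, $\|Z_i\|_F=\omega_i$ and $\sum_i\omega_i^{-1}Z_i\otimes Z_i\preceq I$.
\item[(c)] There are a subspace $V$ with $\dim V\le2\mu$ and residuals $U_i\in X_i+V$ such that $\langle U_i,HU_i\rangle\le2\omega_i^2$ and $\sum_i\omega_i^{-1}U_i\otimes U_i\preceq2\Gamma$.
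\item[(d)] Every subspace $V$ satisfies $\sum_i\dist_H(X_i,V)\ge\mu-\dim V$, where $\dist_H$ refers to the norm $\langle Y,HY\rangle^{1/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $F_H(\omega)_i$ be the square root of the right side of \eqref{eq:lewis}. In the complete metric $d(\omega,\omega')=\max_i|\log(\omega_i/\omega_i')|$, and for $H'$ as in (a), we have
\[
d\big(F_H(\omega),F_{H'}(\omega')\big)\le\tfrac12\max\{d(\omega,\omega'),\log\gamma\}.
\]
With $H'=H$ this shows that $F_H$ is a contraction, so it has a unique fixed point. Applied to two fixed points, it gives the first claim of (a). The second claim follows from the formula
\[
\langle Y,\Gamma Y\rangle=\min_{Y_1+Y_2=Y}\ \langle Y_1,\Sigma_\omega Y_1\rangle+\langle Y_2,H^{-1}Y_2\rangle .
\]
Part (b) follows from \eqref{eq:lewis} and $B\Sigma_\omega B\preceq I$.

Let $S=H^{1/2}\Sigma_\omega H^{1/2}$. Then
\[
B^2=H^{1/2}(I+S)^{-1}H^{1/2},\qquad \Gamma=H^{-1/2}S(I+S)^{-1}H^{-1/2},
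\]
so $\tr(H\Gamma)=\tr S(I+S)^{-1}=\tr(\Sigma_\omega B^2)=\mu$. Let $Q$ be the spectral projection of $S$ on $[0,1]$. Each eigenvalue above $1$ contributes at least $\frac12$ to $\mu$, so $I-Q$ has rank at most $2\mu$. Take $V=H^{-1/2}\operatorname{range}(I-Q)$ and $U_i=H^{-1/2}QH^{1/2}X_i$. Then (c) follows from $Q\preceq2(I+S)^{-1}$ and $QSQ\preceq2S(I+S)^{-1}$.

For (d), let $P$ be the orthogonal projection onto $BV$. By (b),
\[
\dist_H(X_i,V)\ge\|(I-P)Z_i\|_F\ge\frac{\|(I-P)Z_i\|_F^2}{\omega_i}=\omega_i-\frac{\|PZ_i\|_F^2}{\omega_i}.
\]
The last terms sum to at most $\tr P=\dim V$.
\end{proof}

The next lemma finds one metric whose design is good for all metrics of the family.

\begin{lemma}\label{lem:metric}
For each $\theta>0$ one can find, in time polynomial in $m,n,p,k$, a matrix $R=R(\theta)\in\mathcal R$ such that $H=\theta H_R$ satisfies
\begin{equation}\label{eq:metric}
\theta\tr\big(H_{R'}\Gamma(H)\big)\le2\mu(H)+1\qquad\text{for all }R'\in\mathcal R.
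\end{equation}
\end{lemma}

\begin{proof}
Consider
\[
\varphi(\omega,H)=\log\det(I+H\Sigma_\omega)+\sum_i\omega_i,\qquad \psi(H)=\min_\omega\varphi(\omega,H).
\]
By the Cauchy--Binet formula, the determinant is a polynomial in the $\omega_i^{-1}$ with nonnegative coefficients. Hence $\varphi$ is convex in $(\log\omega_i)_i$. Its stationarity equations are \eqref{eq:lewis}, so the weights of Lemma \ref{lem:lewis} attain the minimum. In $H$, the function $\varphi$ is concave with gradient $\Sigma_\omega(I+H\Sigma_\omega)^{-1}$.

Start from $R=0$. The left side of \eqref{eq:metric} is affine in $R'$, so it can be maximized over $\mathcal R$. If some $R'$ violates \eqref{eq:metric}, replace $R$ by $(1-\tau)R+\tau R'$ with $\tau=1/(20k)$. By \eqref{eq:equiv}, the new operator $H_+=(1-\tau)H+\tau\theta H_{R'}$ lies between $H/1.1$ and $1.1H$. Let $\omega_+$ be its weights. Concavity and Lemma \ref{lem:lewis}(a) give
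\begin{align*}
\psi(H_+)-\psi(H)&\ge\varphi(\omega_+,H_+)-\varphi(\omega_+,H)\ge\tr\big((H_+-H)\Gamma(H_+)\big)\\
&\ge\tau\Big(\frac{2\mu(H)+1}{1.1}-1.1\,\mu(H)\Big)\ge\frac\tau2 .
\end{align*}
Since $\Sigma_\omega$ has rank at most $n$, \eqref{eq:equiv} shows that $\psi(\theta H_R)$ varies by at most $n\log(2k)$ over $\mathcal R$. So there are at most $40kn\log(2k)$ replacements.
\end{proof}

\begin{lemma}\label{lem:round}
Let $\omega\in(0,\infty)^n$ satisfy $\sum_i\omega_i\le2k$, and let $T$ be a linear map on $\R^n$ of rank at most $4k$. Let $A_1,\dots,A_n$ be symmetric matrices with
\begin{equation}\label{eq:hyp}
\|A_i\|_F^2\le k^{-2/q},\qquad \Big\|\sum_i\omega_iA_i^2\Big\|_{q/2}\le1 .
\end{equation}
In expected polynomial time one can draw $y\ge0$ with $\E y=\omega$ such that every outcome satisfies
\[
\nnz(y)\le\Lambda_1k,\qquad Ty=T\omega,\qquad \Big\|\sum_i(y_i-\omega_i)A_i\Big\|_q\le6 .
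\]
\end{lemma}

\begin{proof}
See Appendix \ref{app}.
\end{proof}

These lemmas are assembled in Algorithm \ref{alg:main}. It reproduces the components $X_i-U_i$ exactly in total, so only the residuals contribute to the error.

\begin{algorithm}[htbp]
\caption{Balanced Sampling Algorithm for Matrix Multiplication}\label{alg:main}\small
\textbf{Input:} $M\in\R^{m\times n}$, $N\in\R^{n\times p}$, $q\in[2,\infty]$ and an integer $k\ge1$.\\
\textbf{Output:} $w\ge0$ and matrices $C,D$ with $CD=X(w)$.
\begin{enumerate}
\item If the $X_i$ span a space of dimension at most $4k$, set $\omega_i=1/n$, $U_i=0$, $\rho=1$, and go to 4.
\item For $\theta=\theta_0,2\theta_0,4\theta_0,\dots$ with $\theta_0=(2W)^{-2}$, compute $R(\theta)$ by Lemma \ref{lem:metric}. Stop when $\mu(\theta H_{R(\theta)})\ge2k$ for the first time, and return to the preceding value of $\theta$.
\item Take $\omega_i$ and $U_i$ from Lemma \ref{lem:lewis} for $H=\theta H_{R(\theta)}$, and set $\rho=\sqrt{10k/\theta}$.
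\item Draw $y$ by Lemma \ref{lem:round} with $A_i=\widehat U_i/(\rho\omega_i)$ and $Ty=\sum_iy_i(X_i-U_i)/\omega_i$.
\item Set $w_i=y_i/\omega_i$. For each $w_i>0$, append the column $\sqrt{w_i}M^{(i)}$ to $C$ and the row $\sqrt{w_i}N_{(i)}$ to $D$.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Let $2\le q\le\infty$ and $k\ge1$. Algorithm \ref{alg:main} returns $w\ge0$ with $\E w=\one$, and every outcome satisfies
\[
\nnz(w)\le\Lambda_1k,\qquad \|MN-CD\|_q\le27\Delta_k .
\]
For rational $M,N$, its expected running time in exact arithmetic is polynomial in their encoding length.
\end{theorem}

\begin{proof}
In the case of step 1, the identity $Ty=T\omega$ says that $CD=MN$, and Lemma \ref{lem:round} gives the other claims. Assume now that the span has dimension greater than $4k$. Then the matrix with columns $\operatorname{vec}X_i$ has a positive $(4k+1)$-st singular value $\sigma_*$.

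We first check step 2. By Lemma \ref{lem:lewis}(b) and \eqref{eq:equiv},
\begin{equation}\label{eq:small}
\mu(\theta H_R)\le2\sqrt\theta\,W,
\end{equation}
so the loop does not stop at $\theta_0$. Whenever $\mu<2k$, Lemma \ref{lem:lewis}(c) gives a subspace of dimension at most $4k$, and
\[
\sqrt{2a\theta}\,\sigma_*\le\sqrt{2a\theta}\sum_i\|U_i\|_F\le2\sqrt2\,k .
\]
Thus $\theta\le4k^3/\sigma_*^2$, and the loop stops after $O(\log(2kW/\sigma_*))$ doublings. For rational data this number is polynomial in the encoding length.

Next we check \eqref{eq:hyp}, using only that $\mu<2k$ at the chosen $\theta$. Since $a\theta\|\widehat U_i\|_F^2\le\langle U_i,HU_i\rangle\le2\omega_i^2$, we have
\[
\|A_i\|_F^2\le\frac2{a\theta\rho^2}=\frac1{5ak}\le k^{-2/q}.
\]
For every $R'\in\mathcal R$, Lemma \ref{lem:lewis}(c) and \eqref{eq:metric} give
\[
\rho^2\tr\Big(R'\sum_i\omega_iA_i^2\Big)\le\sum_i\frac{|U_i|_{R'}^2}{\omega_i}\le2\tr(H_{R'}\Gamma)\le\frac{2(4k+1)}\theta\le\rho^2 .
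\]
By duality of Schatten norms, this is the second condition in \eqref{eq:hyp}. The map $T$ takes values in $V$, so its rank is at most $4k$. Lemma \ref{lem:round} therefore applies. From $Ty=T\omega$ we get $CD-MN=\sum_i(y_i-\omega_i)U_i/\omega_i$, and hence
\begin{equation}\label{eq:sixrho}
\|MN-CD\|_q\le\rho\Big\|\sum_i(y_i-\omega_i)A_i\Big\|_q\le6\rho .
\end{equation}

Finally, $\mu\ge2k$ at the value $2\theta$. Lemma \ref{lem:lewis}(d) then gives $\sqrt{2\theta}\,d_k(R(2\theta))\ge k$, so
\begin{equation}\label{eq:rho}
\rho\le\sqrt{20}\,\Delta_k .
\end{equation}
The theorem follows because $6\sqrt{20}<27$.
\end{proof}

\begin{remark}\label{rem:block}
In the Frobenius norm, $O(c)$ terms suffice to match the sampler of \cite{NL} with its best possible partition, on the unperturbed input. To see this, split each $X_i$ in block $j$ into its component along $M^jN_j$ and an orthogonal part of norm $h_i$. The triangle inequality in $\R^2$ gives $W_j^2\ge\|M^jN_j\|_F^2+(\sum_ih_i)^2$, with the sum over block $j$. Let $V$ be the span of the $K\le c$ block products. By \eqref{eq:frob}, the square root of \eqref{eq:nl} is at least $\frac12\sqrt{k/c}\,\Delta_k$ for every $k\ge c$. Now take $k=54^2c$.
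\end{remark}

\begin{remark}
For $q=\infty$, the choice $V=\{0\}$ and the Cauchy--Schwarz inequality give
\[
\Delta_k\le\frac{\|M\|_\infty\|N\|_F+\|M\|_F\|N\|_\infty}{\sqrt k}+\frac{\sqrt2\,\|M\|_F\|N\|_F}{k}.
\]
So the trivial subspace already yields a stable rank bound without logarithms, of the kind in \cite{CNW}.
\end{remark}

\subsection{Lower Bound for All Unbiased Designs}

We now show that $\Delta_k$ also bounds the benchmark from below. The idea is to tilt the product in a random Gaussian direction. An unbiased estimator must follow the tilt on average, but every $c$-term combination has only a small correlation with that direction.

\begin{theorem}\label{thm:lower}
Let $2\le q\le\infty$, $1\le c\le n$, $0<\varepsilon\le\frac12$ and $\ell=c\log(en/c)$. For every integer $k\ge128\ell$,
\[
\OPT_{c,\varepsilon}\ge\frac{\varepsilon}{43}\sqrt{\frac k\ell}\,\Delta_k .
\]
\end{theorem}

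\begin{proof}
Fix $R\in\mathcal R$ and $\sigma>\OPT_{c,\varepsilon}$. It suffices to prove $\sigma\ge\varepsilon d_k(R)/(43\sqrt\ell)$. Whenever $\mu=\mu(\theta H_R)\le k/2$, Lemma \ref{lem:lewis}(c) gives
\begin{equation}\label{eq:dk}
d_k(R)\le\mu\sqrt{2/\theta}.
\end{equation}
By Lemma \ref{lem:lewis}(a) and \eqref{eq:small}, $\mu$ is continuous in $\theta$ and tends to $0$ as $\theta\to0$. If it never reaches $k/2$, then \eqref{eq:dk} holds for all $\theta$ and $d_k(R)=0$. Otherwise fix $\theta$ with $\mu=k/2\ge64\ell$. Take $B$ and $Z_i$ from Lemma \ref{lem:lewis}(b), and write $Z(w)=\sum_iw_iZ_i=BX(w)$. By that part of the lemma,
\begin{equation}\label{eq:zono}
\|Z(s)\|_F^2\le\sum_i\omega_is_i^2=\mu\qquad\text{for all }s\in\{-1,1\}^n .
\end{equation}

For each such $s$, let $t=\one+\varepsilon s$. Choose a random $w$ with $\nnz(w)\le c$, $\E X(w)=X(t)$ and $\E\|X(w)-X(t)\|_q\le\sigma$. If $w'$ is an independent copy, then $X(w)-X(w')$ has rank at most $2c\le k$. Jensen's inequality and \eqref{eq:rank} give
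\[
\E|X(w)-X(t)|_R\le\E|X(w)-X(w')|_R\le2\,\E\|X(w)-X(w')\|_q\le4\sigma .
\]
Using $B^2\preceq\theta H_R$ and \eqref{eq:zono}, we obtain
\begin{equation}\label{eq:near}
\E\|Z(w)-Z(\one)\|_F\le4\sqrt\theta\,\sigma+\varepsilon\sqrt\mu .
\end{equation}

Let $G$ be a standard Gaussian element of $\R^{m\times p}$. For a set $J$ of $c$ indices, let $P_J$ project orthogonally onto the span of $Z(\one)$ and $\{Z_i:i\in J\}$. Put $\kappa(G)=\max_J\|P_JG\|_F$. Each $\|P_JG\|_F$ is a $1$-Lipschitz function of $G$ with mean at most $\sqrt{c+1}$. Gaussian concentration therefore gives
\[
\E\kappa(G)\le\sqrt{c+1}+\sqrt{2\log\tbinom nc}\le3\sqrt\ell .
\]
Given $G$, let $s_i$ be the sign of $\langle G,Z_i\rangle$, and let $w$ follow the design chosen for this $s$. Unbiasedness and \eqref{eq:near} yield
\[
\varepsilon\sum_i|\langle G,Z_i\rangle|=\langle G,Z(t)-Z(\one)\rangle=\E_w\langle G,Z(w)-Z(\one)\rangle\le\kappa(G)\big(4\sqrt\theta\,\sigma+\varepsilon\sqrt\mu\big).
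\]
Now average over $G$. Since $\sum_i\|Z_i\|_F=\mu\ge64\ell$,
\[
\sqrt{2/\pi}\,\varepsilon\mu\le12\sqrt{\ell\theta}\,\sigma+3\varepsilon\sqrt{\ell\mu}\le12\sqrt{\ell\theta}\,\sigma+\tfrac38\varepsilon\mu .
\]
Hence $\sigma\ge\varepsilon\mu/(30\sqrt{\ell\theta})$. The claim follows from \eqref{eq:dk} and $30\sqrt2<43$.
\end{proof}

Combining the two bounds gives the main result.

\begin{theorem}\label{thm:main}
There is an absolute constant $\Lambda$ with the following property. Let $M\in\R^{m\times n}$, $N\in\R^{n\times p}$, $2\le q\le\infty$, $1\le c\le n$ and $0<\varepsilon\le\frac12$. Algorithm \ref{alg:main} with $k=\lceil1161^2\varepsilon^{-2}c\log(en/c)\rceil$ returns $w\ge0$ with $\E w=\one$, and every outcome satisfies
\[
\nnz(w)\le\Lambda\,\varepsilon^{-2}c\log(en/c),\qquad \|MN-CD\|_q\le\OPT_{c,\varepsilon}.
\]
\end{theorem}

\begin{proof}
Since $27\cdot43=1161$, Theorem \ref{thm:lower} gives $27\Delta_k\le\OPT_{c,\varepsilon}$. Apply Theorem \ref{thm:upper}.
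\end{proof}

\begin{remark}
Rescaling the terms by factors in $[\frac12,\frac32]$ increases $\Delta_k$ by a factor of at most $\frac32$. Applying Theorem \ref{thm:upper} to each rescaled input, we get for $c\ge\Lambda_1$ the two-sided estimate
\[
\frac\varepsilon4\,\Delta_{\lceil128c\log(en/c)\rceil}\le\OPT_{c,\varepsilon}\le41\,\Delta_{\lfloor c/\Lambda_1\rfloor}.
\]
\end{remark}

\begin{remark}\label{rem:hard}
The neighborhood cannot be dropped, even if the algorithm may use arbitrary weights. Suppose that a system $Fx=b$ with $r$ columns $F_j$ is promised to have a $c$-sparse solution. By \cite[Theorem 2]{FKT}, no randomized polynomial-time algorithm finds a solution with $c\,(\log r)^{O(1)}$ nonzero entries, unless NP has randomized quasipolynomial-time algorithms. Take $p=1$ and the terms $(\pm F_j,0)$ for $j\le r$, together with
\[
\Big(\frac{b}{r+1},\ \mathbf e_i-\frac{\one}{r+1}\Big),\qquad i=1,\dots,r+1,
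\]
where the $\mathbf e_i$ are the standard basis vectors. Their sum is $(b,0)$, so $e_c(\one)=0$. In an exact representation of this sum, the last $r+1$ terms have equal weights. One with at most $r$ terms omits them all, and so gives a sparse solution of $Fx=b$.
\end{remark}

\section{Modification with a Preliminary Sample}\label{sec:two}

Algorithm \ref{alg:main} economizes on the number of retained terms, but it costs more than forming $MN$. Most of this cost disappears if we first sample with the probabilities \eqref{eq:dkm}, as in Algorithm \ref{alg:two}.

\begin{algorithm}[htbp]
\caption{Two Step Balanced Sampling Algorithm}\label{alg:two}\small
\textbf{Input:} $M,N,q,k$ as in Algorithm \ref{alg:main}, and $\delta\in(0,1)$.\\
\textbf{Output:} $w\ge0$ and matrices $C,D$ with $CD=X(w)$.\\
\textbf{Step 1:} Draw $n_0=\lceil4k^3/\delta^2\rceil$ indices independently with the probabilities \eqref{eq:dkm}. Let $v_i$ be the number of times $i$ is drawn, divided by $n_0p_i$.\\
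\textbf{Step 2:} Express the sampled columns and rows in orthonormal bases of their spans. Run Algorithm \ref{alg:main} with parameter $4k$ on the nonzero terms $v_iX_i$. Stop its doubling early, and keep the current $\theta$, if $\mu<8k$ and $\sqrt{40k/\theta}\le\delta W$. Multiply the resulting weights by the $v_i$ to obtain $w$, and form $C,D$ from the original columns and rows.
\end{algorithm}

\begin{theorem}\label{thm:two}
Let $2\le q\le\infty$. Algorithm \ref{alg:two} returns $w\ge0$ with $\E w=\one$, $\nnz(w)\le4\Lambda_1k$ and
\[
\E\|MN-CD\|_q\le216\,\Delta_k+34\,\delta W .
\]
Its expected cost in exact arithmetic is $O(\nnz(M)+\nnz(N))+(m+p)(2k/\delta)^{O(1)}$. In particular, a suitable $k=O(\varepsilon^{-2}c\log(en/c))$ gives expected error at most $\OPT_{c,\varepsilon}+34\delta\|M\|_F\|N\|_F$.
\end{theorem}

\begin{proof}
We have $\E v=\one$ and $\sum_iv_i\|X_i\|_F=W$. The change of bases costs $O((m+p)n_0^2)$ and leaves all dimensions at most $n_0$. The early stop limits the doublings to $O(\log(2k/\delta))$. This proves the cost bound. The claims on $w$ follow by conditioning on $v$.

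Step 1 has expected error at most $\E\|X(v)-MN\|_F\le W/\sqrt{n_0}\le\delta W$. Let $\Delta'$ be the quantity \eqref{eq:delta}, with parameter $4k$, for the terms $v_iX_i$. The change of bases does not increase it, as one sees by padding $R$ with zeros and compressing $V$. By \eqref{eq:sixrho} and \eqref{eq:rho}, Step 2 adds an error of at most $27\Delta'+6\delta W$. It remains to show that
\begin{equation}\label{eq:pilot}
\E\Delta'\le8\Delta_k+\delta W .
\end{equation}

If the $X_i$ span at most $4k$ dimensions, then $\Delta'=0$. Otherwise, for the analysis only, take $V,U_i,\omega_i,A_i,\rho$ from Algorithm \ref{alg:main} on the full input with parameter $k$. The subspace $V$ is admissible for $\Delta'$. The metrics for $4k$ are no larger than those for $k$, so we may use the latter. Let $J=\{i:\omega_i\le2kp_i/\delta\}$. Then $\sum_{i\notin J}p_i\le\delta$, and \eqref{eq:equiv} gives
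\[
\E\sup_R\sum_{i\notin J}v_i|X_i|_R\le2\delta W .
\]

Put $\nu=\sum_{i\in J}v_i\omega_i$ and $S=\sum_{i\in J}v_i\omega_iA_i^2$. Then $\E\nu\le2k$, $\|\E S\|_{q/2}\le1$ and $a\tr S\le\nu/k$. The matrix $S$ is an average of $n_0$ independent matrices of Frobenius norm at most $2k/\delta$, so $\E\|S-\E S\|_F\le k^{-1/2}$. Each $R\in\mathcal R$ satisfies $R\preceq R_k+aI$, where $R_k\in\mathcal R$ keeps its $k$ largest eigenvalues and $\|R_k\|_F\le\sqrt k$. Hence, for all $R\in\mathcal R$,
\[
\tr\big((R+aI)S\big)\le\chi:=1+\sqrt k\,\|S-\E S\|_F+2\nu/k,\qquad \E\chi\le6 .
\]
By the Cauchy--Schwarz inequality, $\sum_{i\in J}v_i|U_i|_R\le\rho\sqrt{\nu\chi}$ for all $R$, and $\E\sqrt{\nu\chi}\le\sqrt{12k}$. Therefore
\[
\E\Delta'\le\frac{\rho\sqrt{12k}+2\delta W}{\sqrt{4k}}\le\sqrt3\,\rho+\delta W .
\]
Now \eqref{eq:rho} gives \eqref{eq:pilot}. The last assertion of the theorem follows from Theorem \ref{thm:lower}.
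\end{proof}

\section{Extremal Examples}\label{sec:ex}

We call a random vector $w$ a \emph{proper design} if $w\ge0$ and $\E w=\one$. Our algorithms return proper designs, as do those of \cite{DKM,NL}. The following two results hold for all proper designs, regardless of computing time. The first shows that the logarithm in Theorem \ref{thm:main} is necessary.

\begin{theorem}\label{thm:log}
For all positive integers $c,d,L$ there is an input with $p=1$ and $n=c(d+(8L)^d)$ with the following property. For every $1\le q\le\infty$ and $0<\varepsilon\le\frac12$, each proper design with at most $c\log(en/c)/(4\log(8L))$ terms has expected error greater than $L\cdot\OPT_{c,\varepsilon}$.
\end{theorem}

\begin{proof}
Since $p=1$, every Schatten norm is the Euclidean norm. Split $\R^{cd}$ into $c$ blocks of dimension $d$. Let $\eta=1/(4L)$ and $\mathcal G=\{\eta,2\eta,\dots,2\}^d$. The terms are the $cd$ standard basis vectors and, in each block, the vectors $\zeta u$ for $u\in\mathcal G$, where $\zeta>0$ is small.

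For $t\in[\frac12,\frac32]^n$ and small $\zeta$, each block of $X(t)$ lies in $[\frac12,2]^d$. Round each coordinate without bias to an adjacent multiple of $\eta$. Each rounded block is a multiple of one term, so $\OPT_{c,\varepsilon}\le\eta\sqrt{cd}$.

Since $\log(en/c)\le2d\log(8L)$, a design as in the statement has at most $cd/2$ terms. It misses at least half of the basis vectors, which causes an error of norm at least $\sqrt{cd/2}$. Because $\E|w_i-1|\le2$, the expected contribution of the other terms tends to $0$ with $\zeta$, uniformly over proper designs. For small $\zeta$ the expected error is thus at least $\frac12\sqrt{cd}>L\eta\sqrt{cd}$.
\end{proof}

The second result shows that the condition $q\ge2$ cannot be weakened.

\begin{theorem}\label{thm:q}
For each $1\le q<2$ there is $\gamma>0$ with the following property. For all large $c$ there is an input with $n=2c^{10}$ on which every proper design with at most $c^{1+\gamma}$ terms has expected Schatten $q$-error greater than $c^{\gamma}\,\OPT_{c,1/2}$.
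\end{theorem}

\begin{proof}
Choose $\gamma\in(0,1)$ with $\gamma+(1+\gamma)(1-1/q)<\frac12$, and let $m=p=d=c^5$. Draw $u_i,v_i$ for $i\le d^2$ independently and uniformly from $\{\pm d^{-1/2}\}^d$. By Hoeffding's inequality, with probability tending to one,
\[
|u_i^Tu_j|+|v_i^Tv_j|=O\big(\sqrt{\log d/d}\big)\qquad\text{for all }i\ne j.
\]
The operators $(u_iv_i^T)\otimes(u_iv_i^T)$ have norm one, and their sum has mean $I$. By the matrix Chernoff inequality \cite{Tro}, the sum has norm $O(\log d)$ with probability tending to one. Fix an outcome with both properties. The terms are the $d^2$ main terms $d^{-2}u_iv_i^T$ and the $d^2$ small terms $d^{-3}\mathbf e_j\mathbf e_l^T$.

For $t\in[\frac12,\frac32]^n$ we have $\|X(t)\|_F=O(\sqrt{\log d}/d)$. Cut the rows of $X(t)$ into $d^2/c$ segments of length $c$. Keep one segment, chosen uniformly, and multiply it by $d^2/c$. The result $Y$ is unbiased, uses at most $c$ small terms, and has rank at most one. Hence $\E\|Y\|_q$ is the sum of the Euclidean norms of the segments, and
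\[
\E\|Y\|_q\le\frac d{\sqrt c}\|X(t)\|_F\le\beta,\qquad\text{where }\beta=O\big(\sqrt{\log c/c}\big).
\]
It follows that $\OPT_{c,1/2}\le2\beta$ and $\|MN\|_q\le\beta$.

Now let $w$ be a proper design with at most $s=c^{1+\gamma}\le c^2$ terms. For large $c$, Gershgorin's theorem shows that the Gram matrices of the selected $u_i$ and of the selected $v_i$ are both at least $I/2$. With sums over the main terms,
\[
\Big\|\sum_iw_iu_iv_i^T\Big\|_q\ge\frac12\Big(\sum_iw_i^q\Big)^{1/q}\ge\frac12s^{1/q-1}\sum_iw_i .
\]
The small terms contribute at most $1/d$ in expectation. So the expected error is at least $\frac12s^{1/q-1}-\beta-1/d$. By the choice of $\gamma$, this exceeds $2c^\gamma\beta$ for large $c$.
\end{proof}

\section{Concluding Remarks}\label{sec:end}

For each Schatten norm from the Frobenius to the spectral norm, the quantity \eqref{eq:delta} describes the local optimum of unbiased outer product sampling. For fixed $\varepsilon$, the description is accurate up to a factor $O(\log(en/c))$ in the sample size, and Algorithm \ref{alg:main} attains it. Both this factor and the range of norms are sharp for proper designs.

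The constants are large, and we have not tested the algorithms numerically. We also leave open whether the logarithm can be removed in polynomial time when the competitor is itself required to be a proper design.

\appendix
\section{Proof of Lemma \ref{lem:round}}\label{app}

We use two results from the literature. The first is \cite[Theorem 6]{RR} with parameters $(3,\frac78,\frac18)$ and zero shift.

\medskip\noindent\textbf{Partial coloring.} \emph{There is an absolute constant $\Lambda_0$ with the following property. Let $\mathcal K\subseteq\R^r$ be symmetric and convex with standard Gaussian measure at least $e^{-3r}$, and let $\mathcal H\subseteq\R^r$ be a subspace of dimension at least $7r/8$. A randomized polynomial-time algorithm finds $u\in\Lambda_0\mathcal K\cap\mathcal H\cap[-1,1]^r$ with at least $3r/4$ coordinates in $\{-1,1\}$.}

\medskip\noindent The output can be checked, so we repeat this algorithm until it succeeds. The second result is \cite[Proposition 2.6]{AS}.

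\medskip\noindent\textbf{Resolvent bound.} \emph{Let $G_i=\left[\begin{smallmatrix}\alpha_i&z_i^T\\z_i&F_i\end{smallmatrix}\right]$ be symmetric matrices with scalar $\alpha_i$ and $\sum_iG_i^2\preceq I/16$. Put $z=\sum_ig_iz_i$ and $F=\sum_ig_iF_i$. Let $g$ have the law $\lambda$ whose density with respect to the standard Gaussian law is proportional to $\det(I-F^2)^4\,1_{\{\|F\|_\infty<1\}}$. Then}
\begin{equation}\label{eq:as}
\E_\lambda\,z^T(I-F^2)^{-1}z\le(8-4\sqrt3)^2\sum_i\|z_i\|_2^2 .
\end{equation}

\paragraph{Step 1: a small-ball estimate.}
We claim that, for symmetric $G_i$ with $\sum_iG_i^2\preceq I$ and standard Gaussian $g$,
\begin{equation}\label{eq:ball}
\Pr\Big[\Big\|\sum_ig_iG_i\Big\|_\infty\le4\Big]\ge\exp\Big(-3\sum_i\|G_i\|_F^2\Big).
\end{equation}
This is the argument for \cite[Theorem 1.4]{AS}, with the loss in each row recorded so that the dimension does not appear.

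Divide the $G_i$ by $4$, write $G=\sum_ig_iG_i$ and $\alpha=\sum_ig_i\alpha_i$, and let
\[
\mathcal Z(G)=\E\big[\det(I-G^2)^4\,1_{\{\|G\|_\infty<1\}}\big]\le\Pr[\|G\|_\infty<1].
\]
With $f_\pm=z^T(I\pm F)^{-1}z$, Schur complements give
\[
\mathcal Z(G)/\mathcal Z(F)=\E_\lambda\big[(1+\alpha-f_+)_+^4(1-\alpha-f_-)_+^4\big].
\]
For $f_\pm\ge0$ we have
\[
(1+\alpha-f_+)_+(1-\alpha-f_-)_+\ge1-\alpha^2-2(f_++f_-).
\]
Indeed, the right side is nonpositive if $|\alpha|\ge1$ or if one factor vanishes, and otherwise we expand the product. Moreover $f_++f_-=2z^T(I-F^2)^{-1}z$. The law $\lambda$ is even and has a log-concave density with respect to the Gaussian law, so $\E_\lambda\alpha^2\le\sum_i\alpha_i^2$ by the Brascamp--Lieb inequality \cite{BL}.

Let $\tau=\sum_i(\alpha_i^2+\|z_i\|_2^2)\le\frac1{16}$. Since $4(8-4\sqrt3)^2<5$, Jensen's inequality and \eqref{eq:as} give
\[
\mathcal Z(G)/\mathcal Z(F)\ge(1-5\tau)^4\ge e^{-40\tau}.
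\]
We also have $\sum_iF_i^2\preceq I/16$, so we can repeat this down to the empty matrix, for which $\mathcal Z=1$. The values of $\tau$ sum to at most $\sum_i\|G_i\|_F^2$. Undoing the scaling gives \eqref{eq:ball}, because $40/16<3$.

\paragraph{Step 2: rounding in the spectral norm.}
Let $\omega$ and $T$ be as in the lemma. Let $B_i$ be symmetric with $\|B_i\|_F\le1$ and $\sum_i\omega_iB_i^2\preceq I$. We construct $y\ge0$ with $\E y=\omega$, $Ty=T\omega$, $\nnz(y)\le\Lambda_1k$ and
\begin{equation}\label{eq:inv}
\Big\|\sum_i(y_i-\omega_i)(B_i\oplus B_i^2)\Big\|_\infty\le1 .
\end{equation}

Start from $y=\omega$. We keep $Ty$ and $\sum_iy_i$ fixed, and maintain \eqref{eq:inv}, which implies $\sum_iy_iB_i^2\preceq2I$. Suppose that $s=\nnz(y)>\Lambda_1k$, where $\Lambda_1\ge96$. Put $h=4k/s\le1$ and $J=\{i:0<y_i\le h\}$. Since $\sum_iy_i\le2k$, we have $|J|\ge s/2$. For $i\in J$ let $G_i=y_i(B_i\oplus B_i^2)/\sqrt{2h}$. As $B_i^4\preceq B_i^2$,
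\[
\sum_{i\in J}G_i^2\preceq I,\qquad\sum_{i\in J}\|G_i\|_F^2\le h|J|\le|J| .
\]
By \eqref{eq:ball}, the set $\mathcal K=\{u\in\R^J:\|\sum_iu_iG_i\|_\infty\le4\}$ has Gaussian measure at least $e^{-3|J|}$. Extending $u$ by zero outside $J$, let $\mathcal H$ be the subspace defined by
\[
T\big((y_iu_i)_i\big)=0,\qquad\sum_iy_iu_i=0,\qquad\sum_iu_i=0 .
\]
Its codimension is at most $4k+2\le|J|/8$. Take $u$ from the partial coloring theorem. Its coordinates sum to zero and at most $|J|/4$ of them lie in $(-1,1)$. Hence each of the values $1$ and $-1$ occurs at least $|J|/4$ times.

Draw an independent uniform sign $\xi$, and replace $y_i$ by $y_i(1+\xi u_i)$. The update has conditional mean zero and preserves nonnegativity, $Ty$ and $\sum_iy_i$. It reduces the support to at most $7s/8$. It changes the matrix in \eqref{eq:inv} by at most $4\Lambda_0\sqrt{8k/s}$ in norm. The successive values of $s$ decrease geometrically and all exceed $\Lambda_1k$. So the total change up to any round is at most
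\[
\frac{4\Lambda_0\sqrt{8/\Lambda_1}}{1-\sqrt{7/8}},
\]
which is at most $1$ for a sufficiently large absolute constant $\Lambda_1$. This proves \eqref{eq:inv} by induction. There are $O(\log n)$ rounds, and $\E y=\omega$ at the end.

\paragraph{Step 3: passage to Schatten norms.}
Let $b=k^{-2/q}$, and let $1\ge s_1\ge s_2\ge\cdots$ be the eigenvalues of $S=\sum_i\omega_iA_i^2$. Let $j_*\ge0$ be the least integer with $2^{j_*}b\ge1$. For $0\le j\le j_*$, let $P_j$ be the spectral projection of $S$ on $[0,2^jb]$. Let $O_i$ be the symmetric dilation $\widehat{x}$ of the column vector $x=\operatorname{vec}(A_i)/\sqrt{2kb}$. Define
\[
B_i=\frac12\Big(O_i\oplus\bigoplus_{j=0}^{j_*}\frac{P_jA_iP_j}{\sqrt{2^jb}}\Big).
\]
By \eqref{eq:hyp}, $\|B_i\|_F^2\le(1/k+2)/4\le1$. Also $\|O_i\|_\infty^2\le1/(2k)$ and $(P_jA_iP_j)^2\preceq P_jA_i^2P_j$, so $\sum_i\omega_iB_i^2\preceq I$. Apply Step 2, and put $Y=\frac12\sum_i(y_i-\omega_i)A_i$. Then \eqref{eq:inv} gives
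\[
\|Y\|_F^2\le2kb,\qquad\|P_jYP_j\|_\infty^2\le2^jb\quad(0\le j\le j_*).
\]
If $q=\infty$, then $b=1$ and $P_0=I$, so $\|Y\|_\infty\le1$.

Let $q<\infty$. For each index $l$, take the least $j\ge0$ with $2^jb\ge s_l$. Then $I-P_j$ has rank at most $l-1$, so $Y-P_jYP_j$ has rank at most $2l-2$. The singular values of $Y$ therefore satisfy
\[
\sigma_{2l}(Y)^2\le\sigma_{2l-1}(Y)^2\le2^jb\le\max\{b,2s_l\}.
\]
Separating the singular values that are at most $\sqrt b$ from the others, we obtain
\[
\|Y\|_q^q\le b^{q/2-1}\|Y\|_F^2+2\sum_l(2s_l)^{q/2}\le2+2^{1+q/2}\le2^{2+q/2}.
\]
Thus $\|Y\|_q\le2\sqrt2<3$ in all cases, and $\|\sum_i(y_i-\omega_i)A_i\|_q=2\|Y\|_q\le6$. \qed

\end{document}
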